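# A Short Proof of the Variance Formula for Linear SIMO Models with Spatially Correlated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Everitt, Bottegal, Rojas and Hjalmarsson computed the asymptotic covariance of the weighted least-squares estimate of a single-input multi-output (SIMO) model whose modules are expanded in one orthonormal basis. Their setting is open-loop identification with the true system in the model set, a white input, and temporally white noise with a positive definite spatial covariance. We prove their theorem in a few lines. Like the original proof, ours starts from the classical expression of the asymptotic covariance as an inverse information matrix. We multiply that information matrix by the claimed covariance and obtain the identity. No Cholesky factorization or geometric variance theory is required. The same lines remain valid when each module uses an arbitrary subset of the basis functions.

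*Key words:* System identification, asymptotic covariance, SIMO models, weighted least-squares.

## 1 Introduction

When a module in a dynamic network is identified, a sensor placed elsewhere in the network can be useful simply because its noise is correlated with the noise at the output of interest. SIMO systems are the simplest networks in which this effect can be studied. The size of the gain depends on both the noise covariance and the model orders.

For a white input, Bottegal and Hjalmarsson (2014) showed that accuracy can improve when one module has fewer parameters than the rest. Arbitrary finite orders are covered by the main theorem of Everitt et al. (2015a, Theorem 7); see also Everitt et al. (2015b, 2017). It says that the variance of a coefficient is determined by the noise that remains after regression on the noise of those modules that lack the corresponding basis function. The proof rests on the geometric approach of Hjalmarsson and Mårtensson (2011). A related formula for multi-input single-output (MISO) models is due to Ramazi et al. (2014).

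In econometrics, such a model is a system of seemingly unrelated regressions, and the general form of its information matrix goes back to Zellner (1962). Two equations with orthogonal regressors are studied in Zellner (1963), and two with nested regressors in Revankar (1974). The link to covariance analysis is discussed in Conniffe (1982).

### 1.1 Contribution of this paper

The idea can be seen in a two-output example from Everitt et al. (2015a):

$$
\begin{aligned}
y_1(t)&=\theta_{1,1}u(t-1)+e_1(t),\\
y_2(t)&=\theta_{2,1}u(t-1)+\theta_{2,2}u(t-2)+e_2(t).
\end{aligned}\tag{1}
$$

Let $u$ be white with unit variance. Let the noise covariance $\Lambda$ have unit diagonal and off-diagonal entry $\rho$, with $|\rho|<1$. Since $u(t-1)$ and $u(t-2)$ are uncorrelated, the information matrix of $(\theta_{1,1},\theta_{2,1},\theta_{2,2})$ has one block for each lag:

$$
\operatorname{diag}\big(\Lambda^{-1},\,[\Lambda^{-1}]_{22}\big).
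$$

Its inverse is $\operatorname{diag}(\Lambda,\,1-\rho^2)$, and $1-\rho^2$ is the variance of the regression residual $e_2-\rho e_1$.

We show that the general case is no harder:

- We prove all assertions of the theorem, under its original assumptions and from the same classical covariance formula. The proof needs two facts. Orthonormal filters turn white noise into uncorrelated signals, and a regression residual is uncorrelated with its regressors.
- We observe that the proof does not need the modules to use nested sets of basis functions.

The theorem is not ours. Nor is the matrix identity that appears along the way, which is the classical partitioned inverse formula and is derived here in two lines. The contribution is the reduction of the former to the latter.

Section 2 sets up the problem. Section 3 states and proves the theorem, and compares the proof with the original one. Section 4 applies the argument to MISO models, and Section 5 concludes. Appendix A justifies the classical covariance formula for i.i.d. inputs.

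## 2 Problem Statement

The system has a scalar input $u$ and $m$ outputs, and is modeled as

$$
y_i(t)=G_i(q)u(t)+e_i(t),\qquad G_i(q)=\sum_{k=1}^{n_i}\theta_{i,k}\mathcal B_k(q),\qquad i=1,\dots,m. \tag{2}
$$

Here $q$ is the forward shift and $1\le n_1\le\dots\le n_m$. The basis functions $\mathcal B_k(q)=\sum_{\tau\ge0}h_k(\tau)q^{-\tau}$ have real coefficients and are orthonormal on the unit circle. By Parseval's formula, this means that

$$
\sum_{\tau\ge0}h_k(\tau)h_l(\tau)=\delta_{kl}. \tag{3}
$$

**Assumption 1.** The input is stationary and white, with mean zero, variance $\sigma^2>0$ and all moments finite. The noise $e=[e_1,\dots,e_m]^T$ is independent of the input, has mean zero, and satisfies $\mathrm E[e(t)e(s)^T]=\delta_{ts}\Lambda$ with $\Lambda>0$. The basis functions are stable, i.e., each $h_k$ is absolutely summable. The data are generated by (2) for some true value of the parameters.

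This is Assumption 1 of Everitt et al. (2015a), except that we omit a higher moment condition on $e$ that we do not use.

### 2.1 Weighted least-squares estimate

Let $\chi_k:=\min\{i:n_i\ge k\}$, so that $\mathcal B_k$ occurs in modules $\chi_k,\dots,m$. Group the parameters by basis function:

$$
\bar\theta_k:=[\theta_{\chi_k,k},\dots,\theta_{m,k}]^T,\qquad \bar\theta:=[\bar\theta_1^T,\dots,\bar\theta_{n_m}^T]^T .
$$

Let $J_k$ consist of columns $\chi_k,\dots,m$ of the $m\times m$ identity matrix, and put $x_k(t):=\mathcal B_k(q)u(t)$. Then (2) reads

$$
y(t)=\varphi^T(t)\bar\theta+e(t),\qquad \varphi^T(t):=\big[\,x_1(t)J_1\ \ \cdots\ \ x_{n_m}(t)J_{n_m}\big]. \tag{4}
$$

With $\Lambda$ known, the weighted least-squares estimate from $N$ samples is

$$
\hat{\bar\theta}=R_N^{-1}\,\frac1N\sum_{t=1}^N\varphi(t)\Lambda^{-1}y(t),\qquad R_N:=\frac1N\sum_{t=1}^N\varphi(t)\Lambda^{-1}\varphi^T(t). \tag{5}
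$$

Its asymptotic covariance, normalized by $N$, is given by the classical formula (Ljung, 1999, Chapter 9)

$$
\operatorname{AsCov}\hat{\bar\theta}=R^{-1},\qquad R:=\mathrm E\big[\varphi(t)\Lambda^{-1}\varphi^T(t)\big]. \tag{6}
$$

Accordingly, $\operatorname{AsCov}(T\hat{\bar\theta})=TR^{-1}T^*$ for any fixed complex matrix $T$. For scalars we write $\operatorname{AsVar}$.

**Remark 2.** Up to the ordering of the parameters, (6) is equation (10) of Everitt et al. (2015a), where it is the starting point of the analysis. We understand $\operatorname{AsCov}$ in this sense throughout. To read (6) literally as a limit of second moments, two provisos are needed in either paper. The sample averages $R_N$ must converge to $R$, and the estimate must be guarded against a singular or nearly singular $R_N$. For example, if $u$ is i.i.d. and uniform on $\{-1,0,1\}$, then in (1) we have $R_N=0$ with positive probability for every $N$. Appendix A proves the literal statement for i.i.d. inputs, with a guard that is almost surely inactive for all large $N$.

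### 2.2 Non-estimable part of the noise

We drop the time argument and write $e_{i:j}:=[e_i,\dots,e_j]^T$. For $j<i$, the linear minimum variance estimate of $e_{i:m}$ from $e_{1:j}$ is $Ke_{1:j}$, where $K$ is determined by the normal equations

$$
\mathrm E\big[(e_{i:m}-Ke_{1:j})\,e_{1:j}^T\big]=0. \tag{7}
$$

The residual $e_{i:m}-Ke_{1:j}$ is called the non-estimable part of $e_{i:m}$. Its covariance matrix is denoted by $\Lambda_{i:m|j}$, and the diagonal entries of this matrix by $\lambda_{i|j},\dots,\lambda_{m|j}$. For $j=0$ nothing is subtracted, so $\Lambda_{1:m|0}=\Lambda$.

## 3 Main results

Fix a frequency $\omega_0$. Let $\hat G_i$ be the estimate of $G_i(e^{\mathrm j\omega_0})$, and let $\hat G:=[\hat G_1,\dots,\hat G_m]^T$.

**Theorem 3** (Everitt et al., 2015a, Theorem 7). *Let Assumption 1 hold, and write $C_k:=\Lambda_{\chi_k:m|\chi_k-1}$. The asymptotic covariance (6) of the estimate (5) is*

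$$
\operatorname{AsCov}\hat{\bar\theta}=\frac1{\sigma^2}\operatorname{diag}(C_1,\dots,C_{n_m}). \tag{8}
$$

*In particular,*

$$
\operatorname{AsCov}\hat{\bar\theta}_k=\frac{C_k}{\sigma^2},\qquad \operatorname{AsVar}\hat\theta_{i,k}=\frac{\lambda_{i|\chi_k-1}}{\sigma^2},\quad \chi_k\le i\le m. \tag{9}
$$

*Furthermore, with $\mathbf 0_{\chi_k-1}$ the square zero matrix of size $\chi_k-1$,*

$$
\operatorname{AsCov}\hat G=\sum_{k=1}^{n_m}\begin{bmatrix}\mathbf 0_{\chi_k-1}&0\\0&\operatorname{AsCov}\hat{\bar\theta}_k\end{bmatrix}|\mathcal B_k(e^{\mathrm j\omega_0})|^2. \tag{10}
$$

**Proof.** Since $u$ is white, (3) gives $\mathrm E[x_kx_l]=\sigma^2\delta_{kl}$. By (4), $R$ is therefore block diagonal, with blocks $\sigma^2J_k^T\Lambda^{-1}J_k$.

Fix $k$, and let $r=Ae$, with $A=[-K\ \ I]$, be the non-estimable part of $e_{\chi_k:m}$ given $e_{1:\chi_k-1}$. By (7), $r$ is uncorrelated with $e_{1:\chi_k-1}$. Its covariance with $e_{\chi_k:m}=r+Ke_{1:\chi_k-1}$ is thus $C_k$, so

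$$
A\Lambda=\mathrm E[re^T]=[\,0\ \ C_k\,]=C_kJ_k^T .
$$

Multiplying on the right by $\Lambda^{-1}J_k$ gives

$$
C_k\,\big(J_k^T\Lambda^{-1}J_k\big)=AJ_k=I. \tag{11}
$$

Hence the right-hand side of (8) is the inverse of $R$. This proves (8), whose diagonal blocks and diagonal entries are (9).

Finally, $\hat G=\sum_k\mathcal B_k(e^{\mathrm j\omega_0})J_k\hat{\bar\theta}_k$. By (8) the cross terms in its asymptotic covariance vanish, leaving $\sigma^{-2}\sum_k|\mathcal B_k(e^{\mathrm j\omega_0})|^2J_kC_kJ_k^T$, which is (10). $\blacksquare$

**Remark 4.** Identity (11) is the familiar relation between a principal block of $\Lambda^{-1}$ and a Schur complement of $\Lambda$ (Horn and Johnson, 1990, Section 0.7.3). Its interpretation through regression is also standard; see, e.g., Wermuth (2015). Everitt et al. (2015a) use the case $\chi_k=2$ in their Appendix D, for a different purpose. Their Remark 9 explains by an example that orthogonal basis functions decouple the problem. The first paragraph of the proof above is the exact form of that observation.

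Each basis function was handled separately, so the way in which the basis functions are distributed among the modules is immaterial.

**Corollary 5.** *Let Assumption 1 hold, but change (2) so that each of finitely many basis functions $\mathcal B_k$ occurs in an arbitrary nonempty set $S_k$ of modules. Put $\bar\theta_k=(\theta_{i,k})_{i\in S_k}$, and let $J_k$ consist of the columns of the identity matrix indexed by $S_k$. Let $C_k$ be the covariance of the residual in the linear regression of $(e_i)_{i\in S_k}$ on $(e_i)_{i\notin S_k}$. Then*

$$
\operatorname{AsCov}\hat{\bar\theta}=\frac1{\sigma^2}\operatorname{diag}(C_1,C_2,\dots),\qquad
\operatorname{AsCov}\hat G=\frac1{\sigma^2}\sum_k|\mathcal B_k(e^{\mathrm j\omega_0})|^2J_kC_kJ_k^T .
$$

**Proof.** The first and last paragraphs of the proof of Theorem 3 apply unchanged. Identity (11) involves only one $k$, so to prove it we may renumber the outputs so that those in $S_k$ come last. $\blacksquare$

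**Example 6.** Remove the term containing $\theta_{2,1}$ from (1). The two modules now have no basis function in common, and Theorem 3 does not apply. Corollary 5 gives $\operatorname{AsVar}\hat\theta_{1,1}=\operatorname{AsVar}\hat\theta_{2,2}=1-\rho^2$, so each sensor helps the other. This is the classical gain for orthogonal regressors (Zellner, 1962, 1963).

### 3.1 Comparison with the geometric proof

We compare with the proof in Everitt et al. (2015a, Appendix B); we have not examined the proofs in the conference and journal papers. It has five stages:

1. The information matrix is written as the Gram matrix of a matrix function $\Psi$ built from the Cholesky factor of $\Lambda$.
2. An orthonormal basis for the row space of $\Psi$ is constructed, using triangularity and $n_1\le\dots\le n_m$.
3. Lemma II.9 of Hjalmarsson and Mårtensson (2011) expresses $\operatorname{AsCov}\hat G$ in that basis.
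4. An auxiliary lemma, which builds on the proof of an earlier lemma, translates blocks of the Cholesky factor into the matrices $C_k$.
5. The parameter covariance is inferred from $\operatorname{AsCov}\hat G$.

In the proof above, stages 1–3 disappear, and the two lines leading to (11) take the place of stage 4. Stage 5 is run in the opposite direction, where it is only the evaluation of a linear map.

This reversal also avoids a difficulty. The values of $\operatorname{AsCov}\hat G$ at all frequencies do not by themselves determine the parameter covariance. For $m=1$ and the basis $q^{-1},q^{-2}$, every parameter covariance $\operatorname{diag}(1+c,1-c)$ with $|c|<1$ gives $\operatorname{AsVar}\hat G=2$ at every frequency. Stage 5 therefore needs a further argument, for instance one involving pairs of frequencies. None is needed when (8) is proved first.

## 4 Connection with MISO models

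Consider now $y(t)=\sum_{i=1}^mG_i(q)u_i(t)+e(t)$, with the modules parameterized as in Corollary 5 and the true system in the model set. Let $u=[u_1,\dots,u_m]^T$ be zero mean and temporally white with covariance $\Sigma>0$. Let $e$ be zero mean scalar white noise with variance $\lambda>0$, independent of $u$.

The regressor of $\bar\theta_k$ is $J_k^T\mathcal B_k(q)u(t)$. By (3), the information matrix is again block diagonal, now with blocks $\lambda^{-1}J_k^T\Sigma J_k$. The classical formula (6) gives

$$
\operatorname{AsCov}\hat{\bar\theta}_k=\lambda\,(J_k^T\Sigma J_k)^{-1},
$$

as stated for nested models in Everitt et al. (2015a, Section 4).

For $i\in S_k$, let $s_{i,k}^2$ be the residual variance of $u_i$ after regression on the other inputs in $S_k$. Apply (11) to the covariance matrix $J_k^T\Sigma J_k$, selecting the single coordinate $i$. It shows that the corresponding diagonal entry of $(J_k^T\Sigma J_k)^{-1}$ is $1/s_{i,k}^2$. Hence

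$$
\operatorname{AsVar}\hat G_i=\sum_{k:\,i\in S_k}\frac{\lambda}{s_{i,k}^2}\,|\mathcal B_k(e^{\mathrm j\omega_0})|^2 .
$$

For nested models, this is Theorem 4 of Ramazi et al. (2014), as restated by Everitt et al. (2015a).

## 5 Conclusions

With a white input and a common orthonormal basis, the information matrix of a SIMO model has one diagonal block for each basis function. Up to the factor $\sigma^2$, each block is a principal submatrix of $\Lambda^{-1}$, and the normal equations identify its inverse as the covariance of the non-estimable part of the noise. This proves the theorem of Everitt et al. (2015a). It also covers non-nested models and, with $\Sigma$ in place of $\Lambda^{-1}$, the MISO counterpart.

## A Proof of the classical formula (6) for i.i.d. inputs

This appendix supplies the standard background mentioned in Remark 2, which Everitt et al. (2015a) take as known. Note that $R>0$, because $R$ is block diagonal with blocks $\sigma^2J_k^T\Lambda^{-1}J_k>0$.

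**Lemma A.1.** *Let Assumption 1 hold with $u$ i.i.d., and fix $0<\varepsilon<\lambda_{\min}(R)$. Let $\check\theta_N$ equal the estimate (5) on the event $\Omega_N:=\{R_N\ge\varepsilon I\}$, and zero otherwise. Then, almost surely, $\check\theta_N$ equals (5) for all large $N$, and*

$$
\lim_{N\to\infty}N\operatorname{Cov}\check\theta_N=R^{-1}.
$$

**Proof.** For $a,b\ge0$, put $d_t^{ab}:=u(t-a)u(t-b)-\sigma^2\delta_{ab}$. This is a martingale difference sequence in $t$ for the filtration generated by $\{u(s):s\le t-\min(a,b)\}$. Its fourth moments are bounded uniformly in $t,a,b$.

Burkholder's inequality (Burkholder, 1973) states that martingale differences satisfy $\mathrm E(\sum_t d_t)^4\le c\,\mathrm E(\sum_t d_t^2)^2$, with an absolute constant $c$. Hence $N^{-1}\sum_{t=1}^Nd_t^{ab}$ has $L^4$ norm $O(N^{-1/2})$, uniformly in $a,b$. Moreover,

$$
x_k(t)x_l(t)-\sigma^2\delta_{kl}=\sum_{a,b\ge0}h_k(a)h_l(b)\,d_t^{ab},
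$$

with absolutely summable coefficients. Minkowski's inequality gives $\mathrm E\|R_N-R\|^4=O(N^{-2})$. Thus $R_N\to R$ in probability, and $\mathrm P(\Omega_N^c)=O(N^{-2})$ by Markov's inequality. The first claim follows from the Borel–Cantelli lemma.

Let $\bar\theta^o$ be the true parameter vector. On $\Omega_N$, which depends only on $u$,

$$
\check\theta_N-\bar\theta^o=R_N^{-1}\frac1N\sum_{t=1}^N\varphi(t)\Lambda^{-1}e(t).
$$

Since $e$ is white and independent of $u$, this error has conditional mean zero and conditional covariance $R_N^{-1}/N$ given $u$. Therefore

$$
N\,\mathrm E\big[(\check\theta_N-\bar\theta^o)(\check\theta_N-\bar\theta^o)^T\big]
=\mathrm E\big[\mathbf 1_{\Omega_N}R_N^{-1}\big]+N\,\mathrm P(\Omega_N^c)\,\bar\theta^o(\bar\theta^o)^T .
$$

The first term tends to $R^{-1}$ by bounded convergence, as $\|R_N^{-1}\|\le1/\varepsilon$ on $\Omega_N$. The second is $O(N^{-1})$. The bias equals $-\mathrm P(\Omega_N^c)\bar\theta^o=O(N^{-2})$, so centering at the mean instead of at $\bar\theta^o$ leaves the limit unchanged. $\blacksquare$
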